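\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ed}{\stackrel{d}{=}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{Archimedes, Maxwell, and Dimension Twenty-Five}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An i.i.d.\ vector in $\mathbb{R}^n$, $n\ge2$, is centered Gaussian exactly when its projection on a uniformly random direction has the law of one coordinate. We determine, without moment assumptions, how far a coordinate can be from the centered (possibly degenerate) Gaussian laws when this identity holds up to $\eps$ in total variation. As $\eps\to0$, the worst distance has order $\eps$ if $n\le24$, and order $\eps\log^{\sigma_n}(1/\eps)$ with $0<\sigma_n<1$ if $n\ge25$. The worst case over all $n$ has order $\eps\log(1/\eps)$. These results follow from a sharp stability theorem, for non-negative variables, for the beta-gamma characterization considered by Pitman and Ross.
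\end{abstract}

\section{Almost characterizing the Gaussian distribution}

Archimedes found that slices of a sphere of equal thickness have equal area, so that the height of a random point on the sphere is uniformly distributed. Two thousand years later, Herschel and Maxwell observed that independence of coordinates and rotational symmetry together force the Gaussian law. Pitman and Ross \cite{PR} joined these facts into a characterization which involves only one-dimensional distributions. They proved the case $n=3$ of the following result, in which $V$ is uniform on $(-1,1)$. The general case is a consequence of the work of Durrett and Liggett \cite{DL}.

\begin{proposition}\label{exact}
Let $n\ge2$, let $X_1,\dots,X_n$ be i.i.d., and let $V$ be the first coordinate of an independent uniform point on the unit sphere of $\mathbb{R}^n$. Then $X_1$ is centered Gaussian, possibly with variance zero, if and only if
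\begin{equation}\label{AM}
X_1\ed V\sqrt{X_1^2+\dots+X_n^2}.
\end{equation}
\end{proposition}

In this article we ask how much of Proposition \ref{exact} survives when \eqref{AM} is only approximately true. The answer is Theorem \ref{gauss} below. Section \ref{sec2} states a version for the gamma distribution and constructs the examples which give the lower bounds. Section \ref{sec3} proves the matching upper bounds by Stein's method and ends with a discussion of earlier work.

We write $\law(X)$ for the law of $X$, $\nu(f)=\int f\,d\nu$, and $\|\nu\|=\sup_{|f|\le1}|\nu(f)|$ for the total variation norm. The symbol $\asymp$ means that the ratio of the two sides lies between positive constants for all small $\eps$.

\begin{definition}
Let $Z$ be standard normal. The \emph{modulus of stability} $\omega_n(\eps)$ is the supremum of $\inf_{c\ge0}\|\law(X_1)-\law(cZ)\|$ over all laws of $X_1$ for which the laws of the two sides of \eqref{AM} differ by at most $\eps$ in norm.
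\end{definition}

There is good reason to expect that $\omega_n(\eps)\asymp\eps$. Pitman and Ross relate \eqref{AM} to the zero-bias characterization of the Gaussian, and for the latter, with the variance fixed, a linear bound is immediate from Stein's equation \cite{CGS}. The expectation is correct in dimension three, and it stays correct for twenty-one more dimensions.

\begin{theorem}\label{gauss}
The modulus of stability has the following orders.
\begin{enumerate}
\item For each $2\le n\le24$, $\omega_n(\eps)\asymp\eps$.
\item For each $n\ge25$,
\[
\omega_n(\eps)\asymp\eps\log^{\sigma_n}(1/\eps),
\]
where $\sigma_n$ is the largest real part of a non-real root of $n\E|V|^{2s}=1$. We have $0<\sigma_n<1$, and $\sigma_n\to1$ as $n\to\infty$.
\item $\sup_{n\ge2}\omega_n(\eps)\asymp\eps\log(1/\eps)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Moment assumptions do not remove the logarithm in Item 2. The examples are symmetric, and their densities divided by the standard normal density tend uniformly to one. They also give the same lower bound when the distance to the Gaussian laws is measured in the weaker Kolmogorov metric.

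The mechanism is as follows. From dimension $25$ on, the linearization of \eqref{AM} has a finite signed solution whose tail oscillates and decays like $|x|^{-2\sigma_n}$. We can add $\delta$ times this solution to the Gaussian law, provided we cut it off at $|x|$ of order $\sqrt{\log(1/\delta)}$ to preserve positivity. The cut violates \eqref{AM} only by order $\delta\log^{-\sigma_n}(1/\delta)$.
\end{remark}

\section{Beta-gamma algebra and the lower bounds}\label{sec2}

Let $G_r$ and $B_{r,s}$ be standard gamma and beta variables. Distinct gamma and beta variables in one expression are independent of each other and of everything else. The beta-gamma algebra is the identity $(G_r,G_s)\ed(B_{r,s},1-B_{r,s})G_{r+s}$.

Fix $a>0$ and $n\ge2$, and put $b=(n-1)a$ and $B=B_{a,b}$. Let $\gamma_c=\law(cG_a)$ for $c\ge0$, and $\gamma=\gamma_1$. For a law $\mu$ on $[0,\infty)$ and $Y_i$ i.i.d.\ with law $\mu$, let
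\[
T\mu=\law\big(B(Y_1+\dots+Y_n)\big).
\]
Then $T\gamma_c=\gamma_c$, and $\mu=T\mu$ is the equation in Conjecture 3.1 of \cite{PR}. Define
\[
\omega_{a,n}(\eps)=\sup\Big\{\inf_{c\ge0}\|\mu-\gamma_c\|:\ \|\mu-T\mu\|\le\eps\Big\},
\]
where the supremum is over laws on $[0,\infty)$. Its order is governed by the function
\[
m(s)=n\E B^s=n\,\frac{\Gamma(a+s)\Gamma(na)}{\Gamma(a)\Gamma(na+s)},\qquad \Re s>-a.
\]
The only real root of $m(s)=1$ is $s=1$. Let $\sigma$ be the largest real part of a non-real root, with $\sigma=-\infty$ if there is none. We show below that $\sigma<1$. Put
\[
h(y)=\begin{cases}1,&\sigma<0,\\ \log(e+y),&\sigma=0,\\ (1+y)^\sigma,&\sigma>0.\end{cases}
\]

\begin{theorem}\label{main}
Fix $a>0$.
\begin{enumerate}
\item For each $n\ge2$, $\omega_{a,n}(\eps)\asymp\eps\,h(\log(1/\eps))$, with constants depending on $a$ and $n$.
\item $\sup_{n\ge2}\omega_{a,n}(\eps)\asymp\eps\log(1/\eps)$, with constants depending on $a$.
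\end{enumerate}
\end{theorem}

\begin{remark}
Theorem \ref{gauss} follows from the case $a=1/2$ and Proposition \ref{25} below. Indeed, $Z^2/2\ed G_{1/2}$ and $V^2\ed B_{1/2,(n-1)/2}$. The map $x\mapsto x^2/2$ does not increase total variation distances, and it preserves them between symmetric laws. Since the right side of \eqref{AM} is always symmetric,
\[
\omega_{1/2,n}(\eps)\le\omega_n(\eps)\le\omega_{1/2,n}(\eps)+2\eps.
\]
\end{remark}

We use two elementary facts. First, with $C$ depending only on $a$,
\begin{equation}\label{scale}
\|\gamma_c-\gamma\|\le C\,|(1+c)^{-a}-2^{-a}|,\qquad c\ge0,
\end{equation}
because both sides are of order $|c-1|$ near $c=1$, and the right side is bounded below elsewhere. Second, multiplication by an independent positive variable with a density turns weak convergence to a positive limit into convergence in total variation. This is the continuity of translation in $L^1$, applied to logarithms.

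The linearization of $T$ at $\gamma$ is $n$ times the Markov kernel
\[
Pf(y)=\E f\big(B(y+G_b)\big).
\]
More precisely, if $\nu=\mu-\gamma$ and $n\|\nu\|\le1$, then expanding $(\gamma+\nu)^{*n}$ gives
\begin{equation}\label{lin}
\|T\mu-\gamma-n\nu P\|\le(1+\|\nu\|)^n-1-n\|\nu\|\le n^2\|\nu\|^2 .
\end{equation}

We next locate the roots of $m(s)=1$. Let $\psi$ be the digamma function, and put
\[
\alpha(s)=\int_a^{na}\Im\psi(u+s)\,du .
\]

\begin{lemma}\label{roots}
The roots of $m(s)=1$ are simple, finitely many have $\Re s\ge-a/2$, and $\sigma<1$. For $-a<x<1$, the function $t\mapsto|m(x+it)|$ decreases strictly on $[0,\infty)$ and equals $1$ at a point $t(x)>0$. The sign of $\sigma-x$ is the sign of $\alpha(x+it(x))-2\pi$.
\end{lemma}

\begin{proof}
We have
\[
\log m(s)=\log n-\int_a^{na}\sum_{k\ge0}\Big(\frac1{u+k}-\frac1{u+k+s}\Big)du ,
\]
so $\Im\log m=-\alpha$. For $\Im s>0$, inspecting the summands shows that $\alpha(s)>0$ and $\Im(\log m)'(s)>0$. Hence $|m(x+it)|$ decreases strictly in $t\ge0$, for every $x>-a$, and non-real roots are simple and have real part less than $1$. Also $m'(1)<0$. By Stirling's formula,
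\begin{equation}\label{decay}
m(s)=O(|s|^{-b})\quad\text{as }|\Im s|\to\infty,\ \text{uniformly for }-a<\Re s\le2.
\end{equation}
This gives the finiteness assertion and the existence of $t(x)$.

The function $t(x)$ is smooth by the implicit function theorem, and it tends to $0$ as $x\uparrow1$. On the curve $x+it(x)$ we have $\log m=-i\alpha$ and $(\log m)'\ne0$, so $\alpha$ is strictly monotone along it. Being positive with limit $0$ at $x=1$, it decreases in $x$. The roots in the upper half plane are the points of the curve at which $\alpha\in\{2\pi,4\pi,\dots\}$, and the last assertion follows.
\end{proof}

Each root gives a signed solution of the linearized equation. With $(z)_k$ the rising factorial, define
\[
\nu_s=\sum_{k\ge0}\frac{(-s)_k}{k!}\,\law(G_{a+k}),\qquad\text{so that}\qquad \nu_s(dy)={}_1F_1(-s;a;y)\,\gamma(dy).
\]
This is a combination of the power bias distributions of $G_a$. For non-real $s$, the expansion of Kummer's function \cite[(13.7.1)]{DLMF} shows that the Lebesgue density of $\nu_s$ is
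\begin{equation}\label{tail}
\frac{y^{-1-s}}{\Gamma(-s)}\big(1+O(1/y)\big),\qquad y\to\infty .
\end{equation}

\begin{lemma}\label{eigen}
If $\Re s>0$, then $\nu_s$ is a finite complex measure of total mass zero, with Laplace transform $\lambda^s(1+\lambda)^{-a-s}$. If $\Re s>-a$ and $f$ is bounded with bounded support, then $n\nu_s(Pf)=m(s)\nu_s(f)$.
\end{lemma}

\begin{proof}
The coefficients in the series are $O(k^{-1-\Re s})$, locally uniformly in $s$, so the first assertion is the binomial theorem. For $\Re s>0$, the Laplace transform of $n\nu_sP$ is
\[
n\E\big[(B\lambda)^s(1+B\lambda)^{-a-s-b}\big]=m(s)\lambda^s(1+\lambda)^{-a-s}.
\]
Here we used $\E(1+\lambda B_{r,b})^{-r-b}=(1+\lambda)^{-r}$, which follows from the beta-gamma algebra, continued analytically to $r=a+s$. This proves the second assertion for $\Re s>0$.

If $|f|\le\one_{[0,R]}$, then
\begin{equation}\label{Pdecay}
|Pf(y)|\le\Prob(B\le R/y)\le C(R/y)^a .
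\end{equation}
Thus $\E|Pf(G_{a+k})|$ and $\E|f(G_{a+k})|$ are $O(k^{-a})$, and both sides of the identity are analytic in $\Re s>-a$.
\end{proof}

The next lemma will show that our perturbations are not changes of scale.

\begin{lemma}\label{far}
Suppose that for each $\lambda>0$ the laws $\mu_\delta$ have Laplace transforms
\[
(1+\lambda)^{-a}\big(1+\delta\Lambda(u)+o(\delta)\big),\qquad u=\lambda/(1+\lambda),
\]
as $\delta\to0$, and that $\Lambda(u)/u$ is not constant. Then for small $\delta$, the Kolmogorov distance from $\mu_\delta$ to $\{\gamma_c:c\ge0\}$ is at least a positive constant times $\delta$.
\end{lemma}

\begin{proof}
The Kolmogorov distance dominates the difference of Laplace transforms. If the conclusion fails, then along a sequence of values of $\delta$ there are $c=c(\delta)$ such that $(1+(c-1)u)^{-a}=1+\delta\Lambda(u)+o(\delta)$ for every $u\in(0,1)$. Then $a(1-c)/\delta\to\Lambda(u)/u$ for every $u$, a contradiction.
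\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{main}]
For Item 1, constants may depend on $a$ and $n$. If $\sigma<0$, mix $\gamma$ with an atom of mass $\delta$ at $1$. The resulting law $\mu$ is at distance at least $\delta$ from every $\gamma_c$, and $\|\mu-T\mu\|\le2(n+1)\delta$.

Suppose that $\sigma\ge0$, and let $s$ be a non-real root with $\Re s=\sigma$. For small $\delta>0$, put $R=\frac12\log(1/\delta)$. Let $\xi=\Re\nu_s$, let $\xi_R$ be its restriction to $[0,R]$, and define
\[
\mu=\gamma+\delta\big(\xi_R-\xi_R(1)\gamma\big).
\]
By \eqref{tail}, the total mass $\xi_R(1)$ is $O(R^{-\sigma})$. For $\sigma>0$ this uses $\xi(1)=0$, and for $\sigma=0$ it uses the boundedness of $\int_1^Ry^{-1-s}dy$. Since $|{}_1F_1(-s;a;y)|\le Ce^y$, we have $d\mu/d\gamma=1+O(\sqrt\delta)$ uniformly. In particular, $\mu$ is a probability law.

We claim that $\|\xi_R-n\xi_RP\|\le CR^{-\sigma}$. If $|f|\le\one_{[0,R]}$, then Lemma \ref{eigen}, \eqref{tail} and \eqref{Pdecay} give
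\[
|\xi_R(f-nPf)|=n\Big|\int_R^\infty Pf\,d\xi\Big|\le C\int_R^\infty y^{-1-\sigma}(R/y)^a\,dy\le CR^{-\sigma}.
\]
If $|f|\le\one_{(R,\infty)}$, then
\[
|\xi_R(f-nPf)|\le n|\xi|([0,R/2])\,\Prob(G_b>R/2)+n|\xi|([R/2,R])\le CR^{-\sigma}.
\]
This proves the claim. As $\|\mu-\gamma\|\le C\delta\log R$, it follows from \eqref{lin} that
\begin{equation}\label{defect}
\|\mu-T\mu\|\le C\delta R^{-\sigma}.
\end{equation}

If $\sigma>0$, Lemma \ref{far} applies with $\Lambda(u)=\Re u^s$. So $\mu$ is at distance at least $c_0\delta$ from the scale family, even in the Kolmogorov metric, for some $c_0>0$.

If $\sigma=0$, then \eqref{tail} gives $\|\mu-\gamma\|\ge c_0\delta\log R$, whereas $|\mu(e^{-y})-2^{-a}|\le C\delta$. By \eqref{scale}, for every $c$,
\[
\|\mu-\gamma\|\le\|\mu-\gamma_c\|+\|\gamma_c-\gamma\|\le C\|\mu-\gamma_c\|+C\delta .
\]
So the distance to the scale family is at least a constant times $\delta\log R$. In both cases we choose $\delta$ to make the right side of \eqref{defect} equal to $\eps$, and Item 1 follows.

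For Item 2, let $N$ be Poisson with mean $\delta$, and now define $R$ by $(1+\delta)\Prob(G_{a+1}\le R)=1$, so that $R\sim\log(1/\delta)$. The variable $Y_0=(1+N)G_a\one\{G_a\le R\}$ has mean $a$. Let $\mu_n$ be the mixture which gives weight $1-\delta/n$ to $\law(Y_0)$ and weight $\delta/n$ to the point $na$.

As $n\to\infty$, the sum of $n$ independent samples from $\mu_n$, divided by $na$, converges weakly to $1+N$. Also $naB\to G_a$ in total variation. Hence $T\mu_n\to\law((1+N)G_a)$ in total variation, and
\[
\limsup_{n\to\infty}\|\mu_n-T\mu_n\|\le2\Prob(G_a>R)\le\frac{2a}R\,\Prob(G_{a+1}>R)\le\frac{2a\delta}R .
\]
On the other hand, $\mu_n\to\law(Y_0)$ in norm, and Lemma \ref{far} applies to $\law(Y_0)$ with $\Lambda(u)=(1+u)^{-a}-1$. Choosing $\delta$ with $3a\delta/R=\eps$, and then $n$ large, completes the proof.
\end{proof}

\subsection{The critical dimension}

\begin{proposition}\label{25}
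Let $a=1/2$. Then $\sigma<0$ for $2\le n\le24$, $\sigma>0$ for $n\ge25$, and $\sigma\to1$ as $n\to\infty$.
\end{proposition}

\begin{proof}
Write $m_n$ for $m$, $\alpha_n(t)$ for $\alpha(it)$, and $t_n$ for $t(0)$. The formulas also make sense for $n=1$, where $m_1=1$ and $\alpha_1=0$. We have
\[
m_{n+2}(s)=\frac{n+2}{n+2s}\,m_n(s),\qquad |m_2(it)|^2=\frac{4\tanh\pi t}{\pi t},
\]
and $\alpha_{n+2}(t)=\alpha_n(t)+\arctan(2t/n)$.

Put $t_*=2.42$ and $M_n=|m_n(it_*)|^2$. The ratio $M_{n+2}/M_n=(n+2)^2/(n^2+4.84^2)$ is less than $1$ for $n\le4$ and greater than $1$ for $n\ge5$. Multiplying out gives, to three decimals,
\[
M_2=0.526,\quad M_{23}=0.895,\quad M_{24}=0.953,\quad M_{25}=1.013,\quad M_{26}=1.075 .
\]
Therefore $t_n<t_*$ for $2\le n\le24$, and $t_n>t_*$ for $n\ge25$.

For $t>0$, the function $\Im\psi(u+it)=\sum_{k\ge0}t/((u+k)^2+t^2)$ is positive and decreasing in $u>0$. So $\alpha_n(t)$ is increasing and concave in $n$. For odd $n$ it is a sum of arctangents, and so it increases in $t$. To three decimals, $\alpha_{23}(t_*)=6.087$ and $\alpha_{25}(t_*)=6.294$. For $n\le24$ we obtain
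\[
\alpha_n(t_n)\le\alpha_{24}(t_n)\le\alpha_{23}(t_*)+\tfrac12\arctan(4.84/21)<6.21<2\pi ,
\]
and for $n\ge25$ we obtain $\alpha_n(t_n)\ge\alpha_{25}(t_*)>6.29>2\pi$. Lemma \ref{roots} now gives the sign of $\sigma$.

Finally, fix $0<x<1$. Since $|m_n(x+i)|$ grows like $n^{1-x}$, we have $t(x)\ge1$ for large $n$. Then
\[
\alpha(x+it(x))\ge\sum_{0\le k<\lfloor b\rfloor}\arctan\frac1{a+k+x}\to\infty ,
\]
and so $\sigma>x$ for large $n$.
\end{proof}

\begin{remark}
For any $a$, if $b\le4$ then $\alpha(it)\le\sum_{k=0}^3\arg(a+k+it)<2\pi$, so the stability is linear. This includes all the cases $a=1/(n-1)$ solved in \cite{PR}. Since $\alpha(it(0))$ is continuous in $a$, for $n=25$ there is an $a\in(1/6,1/2)$ with $\sigma=0$. Thus the order $\eps\log\log(1/\eps)$ does occur.
\end{remark}

\section{Proof of the upper bounds and discussion}\label{sec3}

In this section, constants $C$ and $c_0>0$ depend only on $a$, and constants $C_n$ may also depend on $n$. We write $\hat B=B_{a+1,b}$, so that $n\E[Bf(B)]=\E f(\hat B)$. Note that
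\begin{equation}\label{m2}
m(2)=\frac{a+1}{na+1}\le\frac{a+1}{2a+1}<1 .
\end{equation}

We first solve a Stein equation for the operator $L=I-nP$. Call a function $g$ on $[0,\infty)$ \emph{admissible} if it is continuous, $|g|\le1$, and $\E g(G_a)=\E G_ag(G_a)=0$.

\begin{lemma}\label{stein}
For admissible $g$, the equation $Lf=g$ has a solution with $|f(y)|\le C(1+y)$, and a solution with $|f|\le C_nh$.
\end{lemma}

\begin{proof}
For $t>0$ and $u=e^{-t}$, let $Q_tf(y)=\E f((1-u)G_{a+N})$, where $N$ is Poisson with mean $uy/(1-u)$, and let $Q_0=I$. This is the Laguerre semigroup, with generator $\mathcal{A}f=yf''+(a-y)f'$. The Laguerre polynomials $\ell_k$ form an orthogonal basis of $L^2(\gamma)$, with $\mathcal{A}\ell_k=-k\ell_k$ and $Q_t\ell_k=e^{-kt}\ell_k$; see \cite[Section 2.7]{BGL}.

Taking Laplace transforms gives $\gamma_cQ_t=\gamma_{1-u+cu}$. By the beta-gamma algebra, $\gamma_cP=\law((1-B+cB)G_a)$. So with $\tau=-\log B$, the kernels $P$ and $\E Q_\tau$ act in the same way on every $\gamma_c$. By uniqueness of Laplace transforms and continuity in $y$, it follows that $P=\E Q_\tau$.

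We claim that
\begin{equation}\label{Qg}
|Q_tg(y)|\le C\min\{1,e^{-2t}(1+y)^2\}.
\end{equation}
Indeed, the Poisson series for $Q_tg(y)$ is analytic in complex $u$ for $|u|\le1/(2+2y)$. In this disk the Poisson parameter has modulus at most $1$, and the density of $(1-u)G_{a+j}$ has $L^1$ norm at most $2^{a+j}$. So the series is bounded by $2^ae^3$. At $u=0$, its value $\E g(G_a)$ and its derivative $a^{-1}(y-a)\E(G_a-a)g(G_a)$ both vanish. The Schwarz lemma, together with $|Q_tg|\le1$, gives \eqref{Qg}.

Let $U=\sum_{j\ge0}n^j\law(\tau)^{*j}$. Then $e^{-t}U(dt)$ is the renewal measure of $-\log\hat B$. Its mass on any unit interval is at most its mass on $[0,1]$, which is at most $e/(1-m(2))$. Hence $U([t,t+1])\le Ce^t$, and by \eqref{Qg},
\[
f_0=\int Q_tg\;U(dt)\qquad\text{satisfies}\qquad|f_0(y)|\le C(1+y).
\]
Since $P=\E Q_\tau$, we have $nPf_0=f_0-g$. This is the first solution.

For the second solution we use the expansion
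\begin{equation}\label{renew}
U(dt)=\kappa e^t\,dt+\sum_s\kappa_se^{st}\,dt+U_0(dt),\qquad t\ge0,
\end{equation}
where the sum is over the non-real roots with $\Re s\ge0$, and $U_0$ has finite total variation. To prove it, choose an integer $J\ge2/b$. The terms of $U$ with $j<J$ form a finite measure. The others have a density with Laplace transform $m^J/(1-m)$ for $\Re s>1$, which is integrable on vertical lines by \eqref{decay}. Invert the transform on $\Re s=2$, and move the contour to a line just left of the imaginary axis. The poles crossed are simple by Lemma \ref{roots}, and the remaining integral decays exponentially in $t$.

By \eqref{Qg}, the last two parts of \eqref{renew} contribute at most $C_nh(y)$ to $|f_0(y)|$. The first part contributes $\kappa f_1$, where $f_1=\int_0^\infty e^tQ_tg\,dt$ is continuous and $|f_1(y)|\le C(1+y)$. If $g=\sum_{k\ge2}g_k\ell_k$ in $L^2(\gamma)$, then $f_1=\sum_{k\ge2}g_k\ell_k/(k-1)$. So $(\mathcal{A}+1)f_1=-g$ on $(0,\infty)$ in the sense of distributions, and hence classically. With $v=(y-a)f_1'-f_1$, this equation gives
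\[
(y^ae^{-y}v)'=-(y-a)y^{a-1}e^{-y}g,\qquad\Big(\frac{f_1}{y-a}\Big)'=\frac v{(y-a)^2}\qquad(y>a).
\]
The linear growth of $f_1$ rules out a multiple of $y^{-a}e^y$ in $v$. Therefore, for $y>a$,
\[
|v(y)|\le y^{-a}e^y\int_y^\infty(x-a)x^{a-1}e^{-x}dx=1 .
\]
Integrating once more, $|f_1(y)-\beta(y-a)|\le1$ for $y>a$, where $\beta=\lim_{y\to\infty}f_1(y)/y$ satisfies $|\beta|\le C$. So $|f_1(y)-\beta(y-a)|\le C$ for all $y\ge0$. As $L(y-a)=0$, the function $f_0-\kappa\beta(y-a)$ is the second solution.
\end{proof}

These solutions may be unbounded, and we have no moment assumptions, so they must be truncated. The positivity of $\mu$ controls the resulting error.

\begin{lemma}\label{local}
Let $H\ge1$ be concave and non-decreasing, and suppose that for every admissible $g$ the equation $Lf=g$ has a solution with $|f|\le H$. Let $\mu$ be a law on $[0,\infty)$ with $\mu(e^{-y})=2^{-a}$, and put $\nu=\mu-\gamma$, $\delta=\|\nu\|$ and $\eta=\|\nu-n\nu P\|$. Then for all $R\ge C$,
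\[
\delta\le CH(R)\Big(\eta+\frac\delta{nR}+ne^{-R/8}\Big).
\]
\end{lemma}

\begin{proof}
Let $w(y)=(y\wedge nR)\one\{y>R\}$. We first show that
\begin{equation}\label{w}
|\nu|(w)\le C\big(R\eta+\delta/n+ne^{-R/8}\big).
\end{equation}
Put $r=R/2$, $\varphi(y)=y\wedge r$, and
\[
q(y)=n\E\varphi(By)-\varphi(y)=\E\big[y\wedge(r/\hat B)\big]-y\wedge r .
\]
Then $0\le q(y)\le y\one\{y>r\}$. Since $n\hat B\Rightarrow G_{a+1}/a$ as $n\to\infty$, we have $\Prob(\hat B\le1/(2n))\ge c_0$ for all $n\ge2$. It follows that $q\ge c_0w/2$.

Since $n\E BG_b=b$, we can write $-L\varphi=q+b-k$, where
\begin{align*}
0\le k(y)&\le n\E[BG_b;\,By+BG_b>r]\\
&\le b\,\Prob(\hat By>R/4)+n\E[G_a;\,G_a>R/4]\le C\Big(\frac1n+\frac{w(y)}R+ne^{-R/8}\Big).
\end{align*}
Here we used that $BG_b$ is stochastically smaller than $G_a$, and Markov's inequality with $\E\hat B^2\le C/n^2$. As $\nu(1)=0$, we get $\nu(q)\le r\eta+|\nu|(k)$. As $\mu$ is positive,
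\begin{align*}
|\nu|(w)&\le C\mu(q)+\gamma(w)\le C\nu(q)+Ce^{-R/4}\\
&\le C\big(R\eta+\delta/n+|\nu|(w)/R+ne^{-R/8}\big).
\end{align*}
This gives \eqref{w} for $R\ge C$.

Now let $g$ be admissible, let $Lf=g$ with $|f|\le H$, and put $F=f\one_{[0,2R]}$. By concavity, $|F|\le2H(R)$ and $|f(x)-F(x)|\le H(R)R^{-1}x\one\{x>2R\}$. The first bound gives $|g-LF|\le4nH(R)$. We combine the second with the inequality
\[
(x+x')\one\{x+x'>2R\}\le2x\one\{x>R\}+2x'\one\{x'>R\},
\]
applied to $x=By$ and $x'=BG_b$, to get
\[
|g-LF|(y)=|L(f-F)(y)|\le\frac{H(R)}R\big(3y\one\{y>R\}+Cne^{-R/2}\big).
\]
Together, these show that $|g-LF|\le CH(R)R^{-1}(w+ne^{-R/2})$. Since $|\nu(LF)|\le2H(R)\eta$, it follows from \eqref{w} that $|\nu(g)|$ obeys the bound claimed for $\delta$.

Finally, $G_a$ and $e^{-G_a}$ have non-zero covariance. So any continuous function bounded by $1$ differs from $C$ times an admissible function by a linear combination of $1$ and $e^{-y}$. Both of these have integral zero against $\nu$, and the lemma follows.
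\end{proof}

To use Lemma \ref{local}, we need to know beforehand that $\mu$ is near the gamma family. For laws with equal means and finite variances, let $\zeta(\mu,\mu')=\sup\{|\mu(f)-\mu'(f)|:|f''|\le1\}$ be Zolotarev's metric. Replacing one summand at a time gives
\begin{equation}\label{zol}
\zeta(\mu^{*n},\mu'^{*n})\le n\zeta(\mu,\mu'),\qquad\zeta(T\mu,T\mu')\le m(2)\zeta(\mu,\mu').
\end{equation}

\begin{lemma}\label{rough}
There is $\theta\in(0,1/16]$, depending only on $a$, with the following property. Let $\eps\le c_0$, and define $R$ by $\eps Re^{\theta R}=1$. Let $Y_i$ be i.i.d.\ with law $\mu$, where $\|\mu-T\mu\|\le\eps$ and $\mu(\{0\})\le1/2$. Rescale $\mu$ so that $\bar Y_i=Y_i\wedge R$ has mean $a$, and put $\bar\mu=\law(\bar Y_1)$, $\bar S=\bar Y_1+\dots+\bar Y_n$ and $\bar W=B\bar S$. Then
\[
\E e^{\theta\bar Y_1}\le C,\qquad \Prob(Y_1>R)+\E(\bar W-R)^+\le C\eps R,\qquad\zeta(\bar\mu,\gamma)\le C\eps R^2 .
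\]
\end{lemma}

\begin{proof}
The rescaling is possible as soon as $R>2a$. Choose $\rho_0\in(0,a/2)$ so that
\[
\beta:=\frac{a+1}{2a+1}(1-2\rho_0/a)^{-a-2}<1,
\]
and then $\theta\le\min\{\rho_0/a,1/16\}$ so that $(1-\theta)^{-a}-1+\theta<(1-\beta)\rho_0$.

Let $\Delta(t)=\Prob(\bar Y_1>t)-\Prob(\bar W>t)$. Since $\E\bar W=a$, we have $\int_0^\infty\Delta=0$. Also $\Delta\le0$ on $[R,\infty)$, and $\Delta\ge-\eps$ on $[0,R)$ because $\bar W\le B(Y_1+\dots+Y_n)$. So for $0\le\lambda\le\theta$,
\begin{equation}\label{mgf}
\E e^{\lambda\bar Y_1}-\E e^{\lambda\bar W}=\lambda\int_0^\infty(e^{\lambda t}-e^{\lambda R})\Delta(t)\,dt\le\lambda\eps Re^{\lambda R}\le\theta .
\end{equation}

Put $\rho(\lambda)=\E e^{\lambda\bar Y_1}-1-a\lambda$. Its power series shows that $\rho(u\lambda)\le u^2\rho(\lambda)$ for $0\le u\le1$. If $\lambda\le\theta$ and $\rho(\lambda)\le\rho_0$, then
\begin{align*}
\E e^{\lambda\bar W}\le\E e^{naB\lambda+nB^2\rho_0}&\le\E e^{naB\theta}+\rho_0\,\E\big[nB^2e^{2nB\rho_0}\big]\\
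&\le(1-\theta)^{-a}+\beta\rho_0 .
\end{align*}
The last step uses \eqref{m2} and Jensen's inequality, applied to the identities $BG_{na}\ed G_a$ and $B_{a+2,b}G_{na+2}\ed G_{a+2}$. With \eqref{mgf}, this gives the strict inequality $\rho(\lambda)<\rho_0$. As $\rho$ is continuous and $\rho(0)=0$, we conclude that $\rho(\theta)<\rho_0$. Hence $\E e^{\theta\bar Y_1}$ and $\E e^{\theta\bar W}$ are at most $C$. Since $e^{-\theta R}=\eps R$, the first two bounds follow.

Next, $\int|\Delta|=2\int\Delta^-\le2\eps R+2\E(\bar W-R)^+\le C\eps R$. Using the exponential tail of $\bar W$ beyond $R$, we find that
\[
\zeta(\bar\mu,T\bar\mu)\le\int_0^\infty t|\Delta(t)|\,dt\le C\eps R^2 .
\]
The last bound now follows from \eqref{zol} and \eqref{m2}.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{main}]
Let $\|\mu-T\mu\|\le\eps$ and $p=\mu(\{0\})$. Then $p(1-p)\le p-p^n\le\eps$. If $p>1/2$, this gives $\|\mu-\gamma_0\|\le4\eps$, and we are done. Otherwise we adopt the scaling and notation of Lemma \ref{rough}, noting that $R\sim\theta^{-1}\log(1/\eps)$.

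Whenever $\|\mu-\gamma\|$ is small, we can rescale $\mu$ once more so that $\mu(e^{-y})=2^{-a}$. By \eqref{scale}, this multiplies $\|\mu-\gamma\|$ by at most $C$. We write $\delta$ for the new value. If $n\delta\le1$, then \eqref{lin} shows that Lemma \ref{local} applies with $\eta\le\eps+n^2\delta^2$.

\emph{Item 1.} Fix $n$. Along any sequence of such laws with $\eps\to0$, Lemma \ref{rough} gives $\mu\Rightarrow\gamma$. Multiplication by $B$ then gives $\|T\mu-\gamma\|\to0$, so $\|\mu-\gamma\|\to0$. Thus $\delta\to0$ uniformly as $\eps\to0$.

We may assume that $\delta\ge\eps$. Apply Lemma \ref{local} with $H=C_nh$, and with $R'=16\log(1/\delta)$ in place of $R$. This yields
\[
\delta\le C_nh(R')\big(\eps+\delta^2+\delta/R'\big).
\]
Since $\sigma<1$, we have $h(R')/R'\to0$, and the terms containing $\delta$ can be absorbed into the left side. Hence $\delta\le C_n\eps h(R')\le C_n\eps h(\log(1/\eps))$.

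\emph{Item 2.} By Item 1, we may assume that $n\ge n_0$ for a large $n_0$ depending only on $a$, and in particular that $b\ge4$. Let $\pi_B$ be the density of $\log B$. The first two derivatives of $\log\pi_B$, evaluated at $\log B$, are
\[
a-(b-1)\frac B{1-B}\qquad\text{and}\qquad-(b-1)\frac B{(1-B)^2}.
\]
Since $B/(1-B)\ed G_a/G_b$, the first is bounded in $L^2$ and the second in $L^1$, uniformly in $n$. So $\int|\pi_B'|+\int|\pi_B''|\le C$. Consequently, if $|g|\le1$, the function $\tilde g(z)=\E g(Bz)$ satisfies
\begin{equation}\label{smooth}
|z\tilde g'(z)|+|z^2\tilde g''(z)|\le C,\qquad z>0 .
\end{equation}
For $x>0$, let $\chi$ be a smooth cutoff with values in $[0,1]$ which is $0$ on $[0,x]$ and $1$ on $[2x,\infty)$, with $|\chi^{(j)}|\le Cx^{-j}$ for $j=1,2$. Apply the first inequality of \eqref{zol} to the test functions $\chi\tilde g$ and $\chi$. With Lemma \ref{rough}, this gives
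\begin{equation}\label{cut}
\|T\bar\mu-\gamma\|\le Cn\eps R^2x^{-2}+2\Prob(G_{na}\le2x).
\end{equation}

Suppose first that $n\le R^2$. We have $\|T\mu-T\bar\mu\|\le2n\Prob(Y_1>R)\le C\eps R^3$. Taking $x=\eps^{1/4}$ in \eqref{cut}, and using $na\ge4$, we find that $\|\mu-\gamma\|\le CR^4\eps^{1/2}$. Thus $\delta\le\eps^{1/3}$ for small $\eps$. Lemma \ref{local} with $H(y)=C(1+y)$ yields
\[
\delta\le C\big(R\eps+Rn^2\delta^2+\delta/n+nRe^{-R/8}\big).
\]
The two middle terms can be absorbed when $n_0$ is large and $\eps$ is small. Also $e^{-R/8}\le e^{-2\theta R}=(\eps R)^2$. Hence $\delta\le C\eps R$.

Suppose now that $n>R^2$. Taking $x=na/4$ in \eqref{cut} gives $\|T\bar\mu-\gamma\|\le C\eps+Ce^{-c_0n}\le C\eps$. It remains to compare $T\mu$ with $T\bar\mu$. Put
\[
S=Y_1+\dots+Y_n,\qquad W=BS,\qquad D=1\wedge\frac{S-\bar S}n,
\]
and let $\mathcal{G}=\{na/2\le\bar S\le2na\}$. Since $\E e^{\theta\bar Y_1}\le C$, Chernoff's bound gives $\Prob(\mathcal{G}^c)\le2e^{-c_0n}\le\eps$. So by \eqref{smooth},
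\[
\|T\mu-T\bar\mu\|\le C\,\E[D;\mathcal{G}]+2\eps .
\]
The event $\{1\le nB\le2\}$ is independent of the $Y_i$ and has probability at least $c_0$. On its intersection with $\mathcal{G}$ we have $\bar W\le4a\le R-1$, and therefore $W\wedge R-\bar W\wedge R\ge D$. Hence
\begin{align*}
c_0\,\E[D;\mathcal{G}]&\le\E(W\wedge R)-\E(\bar W\wedge R)\\
&\le(a+\eps R)-\big(a-\E(\bar W-R)^+\big)\le C\eps R .
\end{align*}
Thus $\|\mu-\gamma\|\le C\eps R$ in this case too.
\end{proof}

The exact equation $\mu=T\mu$ has a long history. Kotz and Steutel \cite{KS} treated $a=1$, $n=2$; see also \cite{YM}. For non-negative variables and all parameters, its solutions are determined by the theory of the smoothing transform in \cite{DL}, so we claim no novelty for the case $\eps=0$. Non-negativity is needed in Theorem \ref{main}, since the product of $G_a$ and an independent Cauchy variable also solves the equation. Real-valued solutions are described in \cite{AM}.

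We know of no earlier stability estimate for \eqref{AM} or for $\mu=T\mu$. The closest work appears to be that of Christ \cite{Ch}, who proved linear stability of the Herschel--Maxwell theorem in $L^2$ for products $f(x)g(y)$ which are nearly radial. His hypothesis concerns the whole joint function, while ours compares two one-dimensional laws. His spectral analysis involves the numbers $\E B^k$ for $n=2$ and integer $k$. For the stability of the characterizations of P\'olya, L\'evy and Cram\'er, see \cite{Me,YY,BCG}.

Several of our tools are standard. Solving a Stein equation through a semigroup goes back to Barbour \cite{Ba} and G\"otze \cite{Go}, and to Luk \cite{Lu} for the gamma distribution. The kernel $P$ is a Gibbs sampler with Laguerre eigenfunctions, of the kind studied in \cite{DKS}. The contraction \eqref{zol} is that of the contraction method \cite{RR}.

Complex roots are known to cause phase transitions in limit theorems; see \cite{MM}. In fact, for $a=1$ the equation $m(s)=1$ reads $(s+1)\cdots(s+n-1)=n!$, which is the indicial equation of $n$-ary search trees. There, asymptotic normality of the space requirement fails beyond $n=26$, when a root crosses the line $\Re s=1/2$ \cite{CH}. In the present problem the relevant line is $\Re s=0$, where $\nu_s$ becomes a finite measure.

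Theorem \ref{main} gives the order of $\omega_{a,n}(\eps)$ for each fixed $n$, and the order of its supremum over $n$. We have not determined the order along every joint limit $n\to\infty$, $\eps\to0$. It would be interesting to describe how the example built from $\nu_s$ turns into the Poisson example as $n$ grows.

\end{document}
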